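\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\nd}{\operatorname{nd}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Model}{\mathcal M^{\leq 3}(G)}
\newcommand{\Ideal}{\mathcal I^{\leq 3}(G)}

\title{A Gram--Schmidt Proof of the Rank Constraints\\ for Linear Acyclic Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gigliotti and Robeva that the second- and third-order moments of a linear acyclic causal model are characterized by one rank condition per vertex. We combine the moments into a single vector-valued bilinear form. The rank conditions then say that Gram--Schmidt orthogonalization for this form can be carried out along the graph. One chain of equivalences gives both implications for both orders, with no random variables and no expansion of matrix or tensor entries. The chain is valid over any commutative ring, and from this we deduce the description of the vanishing ideal that Gigliotti and Robeva conjectured.
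\end{abstract}

\section{Introduction}

A linear structural equation model on a directed acyclic graph (DAG) $G=(V,E)$ describes random variables $X_v$ through the equations
\begin{equation}\label{eq:sem}
X_v=\sum_{u\to v\in E}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in V,
\end{equation}
with independent errors $\varepsilon_v$. If the errors are Gaussian, different graphs can give the same model. Non-Gaussian errors remove this ambiguity~\cite{SHHK}, and relations among low-order moments can then be used to recover the graph~\cite{WD}.

It is therefore natural to ask which second- and third-order moments a given graph allows. Am\'endola, Drton, Grosdos, Homs and Robeva~\cite{ADGHR} answered this question for polytrees. Gigliotti and Robeva~\cite[Theorem~3.1]{GR} answered it for all DAGs: for each vertex $v$, an explicit matrix of moments $M_v$ must have rank equal to the number of parents of $v$.

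Their proof, the only earlier one we know of, establishes necessity by a probabilistic argument and sufficiency by an expansion of entries. Each half treats the two orders in turn. We replace these four verifications by one argument. The idea is to regard the moments as an ``inner product'' with vector values, and to use the principle behind Gram--Schmidt: orthogonality to a set of vectors depends only on its span. The three-vertex example of~\cite{GR} shows how this works.

\begin{example}\label{ex:triangle}
Let $G$ have the edges $1\to2$, $1\to3$ and $2\to3$. Write $s_{ij}=\mathbb E[X_iX_j]$ and $t_{ijk}=\mathbb E[X_iX_jX_k]$, and declare the inner product of the standard basis vectors $e_i$ and $e_j$ to be the row vector $g_{ij}=(s_{ij},t_{ij1},t_{ij2},t_{ij3})$. Up to the order of columns,
\[
M_2=\begin{bmatrix}g_{11}\\ g_{21}\end{bmatrix},\qquad
M_3=\begin{bmatrix}g_{11}&g_{12}\\ g_{21}&g_{22}\\ g_{31}&g_{32}\end{bmatrix}.
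\]
The condition $\rank M_2=1$ says that some $b_2=e_2-\lambda_{12}e_1$ is orthogonal to $b_1=e_1$. The condition $\rank M_3=2$ says that some $b_3=e_3-\lambda_{13}e_1-\lambda_{23}e_2$ is orthogonal to $e_1$ and $e_2$, or equivalently to $b_1$ and $b_2$. Together they say that $b_1,b_2,b_3$ is an orthogonal basis. This means that the errors $\varepsilon_v=b_v^TX$ have no mixed moments of order two or three, as the model requires.
\end{example}

Section~\ref{sec:background} defines the model and reviews earlier work. Section~\ref{sec:main} contains the theorem and its complete proof, followed by a result on the vanishing ideal. Section~\ref{sec:additional} records two more uses of the argument. These further results are proved in Section~\ref{sec:proofs}, and the main proof does not depend on them. Section~\ref{sec:discussion} discusses the limits of the method.

\section{Background}\label{sec:background}

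\subsection{Preliminaries}

Fix a DAG $G=(V,E)$. We write $\pa(v)$ for the set of parents of $v$, and $\nd(v)$ for the set of its non-descendants, the vertices $w\neq v$ that no directed path from $v$ reaches. Acyclicity gives $\pa(v)\subseteq\nd(v)$.

Let $\R^E$ be the space of $V\times V$ matrices $\Lambda=(\lambda_{uv})$ with $\lambda_{uv}=0$ unless $u\to v\in E$. In a topological order $I-\Lambda$ is triangular with unit diagonal, so all its principal minors equal $1$. For a tensor $T=(t_{ijk})$ and a matrix $B$, the Tucker product $T\bullet B\bullet B\bullet B$ has $(v,w,z)$ entry $\sum_{i,j,k}t_{ijk}B_{iv}B_{jw}B_{kz}$.

\begin{definition}[\cite{ADGHR,GR}]\label{def:model}
The model $\Model$ consists of the pairs
\begin{equation}\label{eq:param}
\begin{aligned}
S&=(I-\Lambda)^{-T}\,\Omega^{(2)}\,(I-\Lambda)^{-1},\\
T&=\Omega^{(3)}\bullet(I-\Lambda)^{-1}\bullet(I-\Lambda)^{-1}\bullet(I-\Lambda)^{-1},
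\end{aligned}
\end{equation}
where $\Lambda\in\R^E$, the matrix $\Omega^{(2)}$ is diagonal and positive definite, and the tensor $\Omega^{(3)}$ is diagonal. Its vanishing ideal in $\R[s_{ij},t_{ijk}]$ is denoted by $\Ideal$.
\end{definition}

Here $S=(s_{ij})$ and $T=(t_{ijk})$ represent the moments of $X$ in~\eqref{eq:sem}, and $\Omega^{(2)}$ and $\Omega^{(3)}$ represent those of the errors, which are taken to have mean zero.

\subsection{Prior work}

\subsubsection*{Linear Gaussian models}

For the covariance matrix alone, the rank conditions express the local Markov property~\cite{Lau}. The link between recursive linear equations, orthogonal residuals and triangular factorization is classical~\cite{Wer,KSC}, and our proof carries that point of view over to higher moments. Sullivant~\cite{Sul} conjectured that the Gaussian vanishing ideal is a saturation of the conditional independence ideal. For proofs, see Roozbehani and Polyanskiy~\cite{RP} and Boege, Kubjas, Misra and Solus~\cite{BKMS}. The method of inverting the parametrization after localizing, which we use in Section~\ref{sec:proof-ideal}, is developed in~\cite{BKMS,BS}.

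\subsubsection*{Linear non-Gaussian models}

The plan of reading $\Lambda$ off the rank conditions and showing that $I-\Lambda$ diagonalizes $S$ and $T$ appears in~\cite[Theorem~3.5]{ADGHR} and in~\cite{GR}, and we keep it. The two properties of non-descendants that we need are also used in~\cite{GR}, as is the passage from ranks to row dependencies. Studying a tensor through its matrix slices is standard in independent component analysis~\cite{CS}. Recently, Mesters, Ribot, Seigal and Zwiernik~\cite[Theorem~3.17]{MRSZ} gave a triangular decomposition of generic symmetric tensors, in which the core has a prescribed pattern of zeros but need not be diagonal.

\subsection{Notation}

For $A,B\subseteq V$, let $S_{A,B}$ be the submatrix of $S$ with rows $A$ and columns $B$. Let $T_{A,B\times V}$ be the matrix with entry $t_{uwz}$ in row $u\in A$ and column $(w,z)\in B\times V$.

Let $(e_v)_{v\in V}$ be the standard basis of $\R^V$. We view a symmetric matrix $S$ and a symmetric tensor $T$ as multilinear forms, with $S(e_i,e_j)=s_{ij}$ and $T(e_i,e_j,e_k)=t_{ijk}$, and define
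\begin{equation}\label{eq:pairing}
\langle x,y\rangle:=\Bigl(S(x,y),\ \bigl(T(x,y,e_z)\bigr)_{z\in V}\Bigr)\in\R^{1+|V|}.
\end{equation}
This pairing is bilinear and symmetric. We write $x\perp y$ if $\langle x,y\rangle=0$, that is, if both the number $S(x,y)$ and the linear form $T(x,y,\cdot)$ are zero.

\section{Algebraic characterization of $\Model$}\label{sec:main}

The theorem we prove is the following.

\begin{theorem}[{Gigliotti--Robeva~\cite[Theorem~3.1]{GR}}]\label{thm:main}
Let $G=(V,E)$ be a DAG, let $S$ be a positive definite $V\times V$ matrix, and let $T$ be a symmetric $V\times V\times V$ tensor. For $v\in V$ put
\[
M_v:=\begin{bmatrix}
S_{\pa(v),\nd(v)}&T_{\pa(v),\nd(v)\times V}\\
S_{v,\nd(v)}&T_{v,\nd(v)\times V}
\end{bmatrix}.
\]
Then $(S,T)\in\Model$ if and only if $\rank M_v=|\pa(v)|$ for all $v\in V$.
\end{theorem}

Up to the order of columns, row $u$ of $M_v$ is the list $\bigl(\langle e_u,e_w\rangle\bigr)_{w\in\nd(v)}$. Thus $M_v$ is a block of the Gram matrix of the pairing~\eqref{eq:pairing}. The next lemma is the Gram--Schmidt principle for this pairing.

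\begin{lemma}\label{lem:gs}
Let $S$ and $T$ be symmetric, let $\Lambda\in\R^E$, and consider the basis
\[
b_v:=e_v-\sum_{u\in\pa(v)}\lambda_{uv}e_u,\qquad v\in V,
\]
formed by the columns of $I-\Lambda$. The following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] $S$ and $T$ are diagonal in the basis $(b_v)$;
\item[\textup{(b)}] $b_v\perp b_w$ whenever $w\neq v$;
\item[\textup{(c)}] $b_v\perp b_w$ whenever $w\in\nd(v)$;
\item[\textup{(d)}] $b_v\perp e_w$ whenever $w\in\nd(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Leftrightarrow$(b). By symmetry, the off-diagonal entries in the basis $(b_v)$ are the numbers $S(b_v,b_w)$ and $T(b_v,b_w,b_z)$ with $w\neq v$ and $z$ arbitrary.

(b)$\Leftrightarrow$(c). The relation $\perp$ is symmetric, and of any two distinct vertices of a DAG, at least one is a non-descendant of the other.

(c)$\Leftrightarrow$(d). The set $\nd(v)$ contains the parents of its elements. So $(b_w)_{w\in\nd(v)}$ is obtained from $(e_w)_{w\in\nd(v)}$ by the invertible matrix $(I-\Lambda)_{\nd(v),\nd(v)}$, and the two families have the same span.
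\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equations~\eqref{eq:param} say that $\Omega^{(2)}$ and $\Omega^{(3)}$ are $S$ and $T$ written in the basis $(b_v)$, and $S(b_v,b_v)>0$ is automatic. So (a) holds for some $\Lambda\in\R^E$ if and only if $(S,T)\in\Model$.

Condition (d) says that the last row of each $M_v$ is the combination of the rows $u\in\pa(v)$ with coefficients $\lambda_{uv}$. Those rows are independent, since they contain the positive definite block $S_{\pa(v),\pa(v)}$. So (d) holds for some $\Lambda\in\R^E$, chosen column by column, if and only if $\rank M_v=|\pa(v)|$ for all $v$. By Lemma~\ref{lem:gs}, (a) and (d) are equivalent.
\end{proof}

\begin{remark}[Comparison with the original proof]
In~\cite{GR}, necessity is Lemma~3.5. It passes to a random vector with the given moments and rests on the identities $\mathbb E[\varepsilon_vX_w]=0$ and $\mathbb E[\varepsilon_vX_wX_z]=0$ for $w\in\nd(v)$. The second identity needs an argument of its own, since $X_z$ may depend on $\varepsilon_v$. Sufficiency is Lemma~3.6, proved by expanding an entry of $\Omega^{(2)}$ as a double sum and an entry of $\Omega^{(3)}$ as a triple sum. Here the pairing merges the two orders, and the equality of spans takes the place of the expansions. That equality can be used in either direction, so no separate proof of necessity remains.
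\end{remark}

\subsection*{The vanishing ideal of $\Model$}

The only matrices inverted in the proof of Lemma~\ref{lem:gs} have determinant $1$. The lemma and its proof therefore remain valid when $\R$ is replaced by any commutative ring. This lets us pass from the model to its ideal.

Regard the entries of the symmetric arrays $S$ and $T$ as indeterminates. Let $J$ be the ideal generated by the $(|\pa(v)|+1)$-minors of $M_v$ for all $v\in V$. Let $\pi$ be the product of all principal minors of $S$, and let $\delta:=\prod_{v\in V}\det S_{\pa(v),\pa(v)}$, where an empty determinant is $1$.

\begin{theorem}\label{thm:ideal}
For every DAG $G$ we have $\Ideal=J:\pi^\infty=J:\delta^\infty$.
\end{theorem}

The first equality was conjectured in~\cite[Section~3]{GR}. The proof is in Section~\ref{sec:proof-ideal}.

\section{Additional equations}\label{sec:additional}

Gigliotti and Robeva also obtain constraints attached to sets of vertices, by an iterated substitution. Following them, for $A,B,U\subseteq V$ put
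\[
R_{A,B}:=\begin{bmatrix}S_{A,B}&T_{A,B\times V}\end{bmatrix},\qquad
\pa(U):=\Bigl(\bigcup_{u\in U}\pa(u)\Bigr)\setminus U,\qquad
\nd(U):=\bigcap_{u\in U}\nd(u).
\]
In our terms $R_{A,B}$ is the $A\times B$ block of the Gram matrix, and their result follows from condition~(d) without iteration.

\begin{proposition}[{\cite[Proposition~4.2]{GR}}]\label{prop:sets}
If $(S,T)\in\Model$ and $v\in U\subseteq V$, then $R_{v,\nd(U)}$ lies in the row space of $R_{\pa(U),\nd(U)}$.
\end{proposition}

\subsection*{Higher orders}

Adding components to the pairing gives the extension to higher cumulants anticipated in~\cite[Section~7]{GR}. For $m\geq2$, consider tuples $(C^{(2)},\dots,C^{(m)})$, where $C^{(k)}$ is a symmetric tensor of order $k$ on $\R^V$ and $C^{(2)}$ is positive definite. Let $\mathcal M^{\leq m}(G)$ be the set of tuples of the form
\[
C^{(k)}=\Omega^{(k)}\bullet(I-\Lambda)^{-1}\bullet\dots\bullet(I-\Lambda)^{-1},\qquad 2\leq k\leq m,
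\]
with diagonal $\Omega^{(k)}$ and a common $\Lambda\in\R^E$. This definition is algebraic: for $m\geq4$ it omits the inequalities that the cumulants of a random variable satisfy.

\begin{proposition}\label{prop:higher}
Such a tuple lies in $\mathcal M^{\leq m}(G)$ if and only if, for every $v\in V$, the matrix obtained by placing the flattenings
\[
C^{(k)}_{\pa(v)\cup\{v\},\ \nd(v)\times V^{k-2}},\qquad 2\leq k\leq m,
\]
side by side has rank $|\pa(v)|$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

Theorem~\ref{thm:main} was proved in full above. This section proves the three further results.

\subsection{Proof of Theorem~\ref{thm:ideal}}\label{sec:proof-ideal}

The polynomial $\delta$ divides a power of $\pi$. On the model, $\pi$ is positive and $J$ vanishes by Theorem~\ref{thm:main}. Hence
\[
J:\delta^\infty\ \subseteq\ J:\pi^\infty\ \subseteq\ \Ideal.
\]
It remains to show that every $f\in\Ideal$ lies in $J:\delta^\infty$, that is, becomes zero in the ring
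\[
K:=\bigl(\R[s_{ij},t_{ijk}]/J\bigr)[\delta^{-1}].
\]

View $S$ and $T$ as having entries in $K$. Each $\det S_{\pa(v),\pa(v)}$ is a unit of $K$, so we can define $\Lambda\in K^E$ by
\[
(\lambda_{uv})_{u\in\pa(v)}:=S_{v,\pa(v)}\,\bigl(S_{\pa(v),\pa(v)}\bigr)^{-1}.
\]
Subtract from the last row of $M_v$ the combination of the other rows with these coefficients. The resulting row $r$ is zero in the columns of the block $S_{\pa(v),\pa(v)}$. The minor on these columns and any one further column $c$ is therefore $\pm r_c\det S_{\pa(v),\pa(v)}$. The row operation did not change this minor, so it is zero in $K$, and thus $r_c=0$. Hence $r=0$ for every $v$, which is condition~(d).

By Lemma~\ref{lem:gs} over $K$, equations~\eqref{eq:param} hold for some diagonal $\Omega^{(2)}$ and $\Omega^{(3)}$ with entries in $K$. Write them as $(S,T)=\phi(\Lambda,\Omega^{(2)},\Omega^{(3)})$. The map $\phi$ is polynomial because $\det(I-\Lambda)=1$. If $f\in\Ideal$, then $f\circ\phi$ vanishes on a nonempty open set of real parameters, so it is the zero polynomial. The image of $f$ in $K$ is then
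\[
f(S,T)=(f\circ\phi)(\Lambda,\Omega^{(2)},\Omega^{(3)})=0,
\]
as required.\qed

\subsection{Proof of Proposition~\ref{prop:sets}}

Choose $\Lambda$ as in~\eqref{eq:param}. Since $(I-\Lambda)_{U,U}$ is invertible, some linear combination $x$ of the vectors $b_u$, $u\in U$, agrees with $e_v$ in the coordinates indexed by $U$. These $b_u$ are supported on $U\cup\pa(U)$, so $x=e_v-\sum_{p\in\pa(U)}c_pe_p$ for some real numbers $c_p$. Condition~(d) gives $x\perp e_w$ for all $w\in\nd(U)$. This says that $R_{v,\nd(U)}=\sum_{p\in\pa(U)}c_pR_{p,\nd(U)}$.\qed

\subsection{Proof of Proposition~\ref{prop:higher}}

Let $\langle x,y\rangle$ list the numbers $C^{(k)}(x,y,e_{z_3},\dots,e_{z_k})$ for all $2\leq k\leq m$ and $z_3,\dots,z_k\in V$. This pairing is bilinear and symmetric, and row $u$ of the matrix in the statement is $\bigl(\langle e_u,e_w\rangle\bigr)_{w\in\nd(v)}$ up to the order of columns. Any nonconstant tuple of indices can be permuted so that its first two entries differ. Hence all the $C^{(k)}$ are diagonal in the basis $(b_v)$ if and only if condition~(b) holds. The remaining steps in the proofs of Lemma~\ref{lem:gs} and Theorem~\ref{thm:main} do not refer to the orders of the tensors, and they apply with $S=C^{(2)}$.\qed

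\section{Discussion}\label{sec:discussion}

Seen through the pairing~\eqref{eq:pairing}, the theorem of Gigliotti and Robeva is the Gaussian local Markov characterization with vectors in place of scalar covariances. A real inner product always admits a Gram--Schmidt basis, which is why a complete DAG places no constraint on $S$. A vector-valued pairing need not admit one, and this accounts for the constraints in Example~\ref{ex:triangle}.

The argument does not extend as it stands to graphs with directed cycles. Two vertices on a common cycle are descendants of each other, so condition~(c) says nothing about that pair. Also, Theorem~\ref{thm:ideal} describes $\Ideal$ as a saturation. It does not provide an explicit generating set such as the one known for polytrees~\cite{ADGHR}.

\begin{thebibliography}{99}

\bibitem{ADGHR}
C.~Am\'endola, M.~Drton, A.~Grosdos, R.~Homs and E.~Robeva.
Third-order moment varieties of linear non-Gaussian graphical models.
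\emph{Information and Inference} 12 (2023). arXiv:2112.10875.

\bibitem{BKMS}
T.~Boege, K.~Kubjas, P.~Misra and L.~Solus.
Colored Gaussian directed acyclic graphical models.
arXiv:2404.04024, 2024.

\bibitem{BS}
T.~Boege and L.~Solus.
Real birational implicitization for statistical models.
arXiv:2410.23102, 2024.

\bibitem{CS}
J.-F.~Cardoso and A.~Souloumiac.
Blind beamforming for non-Gaussian signals.
\emph{IEE Proceedings F} 140 (1993), 362--370.

\bibitem{GR}
C.~Gigliotti and E.~Robeva.
Algebraic constraints for linear acyclic causal models.
arXiv:2505.00215, 2025. Numbering refers to the version dated July~1, 2025.

\bibitem{KSC}
H.~Kiiveri, T.~P.~Speed and J.~B.~Carlin.
Recursive causal models.
\emph{Journal of the Australian Mathematical Society, Series A} 36 (1984), 30--52.

\bibitem{Lau}
S.~L.~Lauritzen.
\emph{Graphical Models}.
Oxford University Press, 1996.

\bibitem{MRSZ}
G.~Mesters, A.~Ribot, A.~Seigal and P.~Zwiernik.
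Causal discovery under mean independence and linearity.
arXiv:2605.04381, 2026.

\bibitem{RP}
H.~Roozbehani and Y.~Polyanskiy.
Algebraic methods of classifying directed graphical models.
arXiv:1401.5551, 2014.

\bibitem{SHHK}
S.~Shimizu, P.~O.~Hoyer, A.~Hyv\"arinen and A.~Kerminen.
A linear non-Gaussian acyclic model for causal discovery.
\emph{Journal of Machine Learning Research} 7 (2006), 2003--2030.

\bibitem{Sul}
S.~Sullivant.
Algebraic geometry of Gaussian Bayesian networks.
\emph{Advances in Applied Mathematics} 40 (2008), 482--513.

\bibitem{WD}
Y.~S.~Wang and M.~Drton.
High-dimensional causal discovery under non-Gaussianity.
\emph{Biometrika} 107 (2020), 41--59.

\bibitem{Wer}
N.~Wermuth.
Linear recursive equations, covariance selection, and path analysis.
\emph{Journal of the American Statistical Association} 75 (1980), 963--972.

\end{thebibliography}

\end{document}
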